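\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{problem}[thm]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\SE}{\mathsf{SE}}
\newcommand{\Og}{\mathsf{O}}
\newcommand{\Eg}{\mathsf{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Proj}{\mathrm{Pr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}

\title{Third-order autocorrelations determine\\ a generic smooth signal up to isometry}
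\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal on $\R^n$ that is observed in strong noise, at unknown positions and
orientations, is accessible through its rotationally averaged autocorrelations.
We show that order three suffices to determine it in every dimension $n\ge3$,
provided that it is compactly supported, has nonzero mean, and satisfies an
explicit high-frequency condition about its centroid, which we call richness.
Such a signal is determined, up to a rigid motion and a reflection, among
\emph{all} compactly supported integrable functions. No band limit, sign
condition or boundary condition is placed on the competing signals. Richness
holds for a residual set of centered smooth signals, and almost surely for a
class of random Fourier--Bessel series.

For these signals, well-separated multi-target detection with uniform rotations
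has sample complexity $\sigma^6$, with or without tomographic projection. This
covers the basic models of cryo-electron tomography and of cryo-electron
microscopy without particle picking. Earlier bounds, for finite-dimensional
signals under a boundary assumption, left the range between $\sigma^6$ and
$\sigma^{10}$ open. A separate algebraic argument treats generic band-limited
volumes whose radial basis has at least three functions per degree and is
independent over the rational functions. Our results concern uniqueness and the
exponent of $\sigma$; we do not bound the constants.
\end{abstract}

\section{Introduction}

\subsection{Problem setup}

In multi-target detection (MTD), one noisy measurement contains $N$ copies of an
unknown signal $f:\R^n\to\R$. Each copy is moved by an unknown element of the
rigid motion group $\SE(n)$. For $n=3$ this is a basic model of cryo-electron
tomography (cryo-ET). If each copy is also projected onto a plane, it models a
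micrograph in cryo-electron microscopy (cryo-EM). When the noise variance
$\sigma^2$ is large, the copies cannot be located, and $f$ must be estimated
without particle picking~\cite{BBLLS}.

\subsection{Autocorrelations and sample complexity}

The autocorrelation of order $d$ can be estimated once $N/\sigma^{2d}\to\infty$,
a condition written $N=\omega(\sigma^{2d})$. The goal is therefore to determine
$f$ from the lowest possible order. For centered particles under uniform
rotations, order two leaves Kam's orthogonal matrix ambiguity~\cite{Kam}, and
order three suffices for generic band-limited volumes~\cite{BEKK,PMM}.

Unknown translations remove much of this information. The third-order
$\SE(n)$ autocorrelation depends only on the three side lengths of a triangle,
whatever the dimension. Balanov, Bendory and Edidin~\cite{BBE} restored the
missing center by placing two extra evaluation points at antipodal positions on
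the boundary of the support. This costs two orders. For cryo-ET it places the
sample complexity between $\omega(\sigma^6)$ and $\omega(\sigma^{10})$, and they
left the tightness of these bounds open.

\subsection{Motivating question and main contributions}

We address the following question.
\begin{quote}
\emph{Does the third-order autocorrelation already determine a generic signal?}
\end{quote}
This autocorrelation cannot distinguish a signal from its mirror image. Recovery
is therefore understood up to the group $\Eg(n)$ of all isometries.

\begin{thm}[Informal: uniqueness]
Let $n\ge3$. A compactly supported signal that has nonzero mean and is rich about
its centroid (Assumptions~\ref{as:center} and~\ref{as:rich}) is determined up to
isometry, among all compactly supported integrable functions, by its third-order
autocorrelation. These assumptions hold on a residual set of centered smooth
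signals. They also hold almost surely after an arbitrarily small random
perturbation, of the form~\eqref{eq:random}, of any centered smooth signal.
\end{thm}

\begin{thm}[Informal: sample complexity]
Consider the well-separated MTD model with uniform rotations, with or without
projection, and let the signal range over a known compact subset of $L^2$.
Signals satisfying the same two assumptions are recovered up to isometry from
$N=\omega(\sigma^6)$ copies. For each such signal there is a second one from
which it cannot be reliably distinguished with $N=O(\sigma^6)$ copies.
\end{thm}

\paragraph{The main idea.}
We replace the antipodal points of~\cite{BBE} by the centroid. The third-order
autocorrelation reveals, at each frequency, how far the energy of the signal lies
from its centroid. At some frequencies, a rich signal behaves as though its
energy were concentrated there. Every competitor must then do the same, so the
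center is fixed without raising the order. Thin triangles in frequency space then
produce a positive operator that maps the even part of the competitor to that of
the signal. This operator is a contraction, and equality of the power spectra
forces it to come from an orthogonal map of $\R^n$.

\paragraph{Organization.}
Section~\ref{sec:problem} states the model and the assumptions and reviews
earlier work. Section~\ref{sec:unique} presents the uniqueness theorems, and
Section~\ref{sec:sample} the sample complexity. Section~\ref{sec:outlook}
discusses applications and limitations. The proofs are in the appendices.

\section{Problem statements}\label{sec:problem}

\paragraph{Notation.}
Throughout, $n\ge3$, $\mathcal B$ is the closed unit ball, and $\Sph=S^{n-1}$
carries its uniform probability measure $d\omega$. On $\Sph$ we write
$\langle u,v\rangle=\int uv\,d\omega$, and $\|u\|$ is the $L^2$ norm. The real
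spherical harmonics of degree $\ell$ form the space $H_\ell$, with orthogonal
projection $\Pi_\ell$. Haar measures are normalized.

A \emph{signal} is a real, integrable, compactly supported function on $\R^n$.
Capital letters denote Fourier transforms:
$F(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. We put $F_k(\omega)=F(k\omega)$. The
function $F$ is entire and bounded on $\R^n$, its real part is even, and its
imaginary part is odd.

\subsection{The model and its third-order autocorrelation}

For $2\le m\le n$, let $\Proj_m$ integrate out the last $n-m$ coordinates. Thus
$\Proj_n$ is the identity.

\begin{problem}[Well-separated MTD]\label{prob:mtd}
Let $f\in L^2(\mathcal B)$. On a cube $\mathcal D\subset\R^m$ we observe
\begin{equation}\label{eq:model}
y(x)=\sum_{i=1}^N\big(\Proj_m(\mathcal R_i\cdot f)\big)(x-x_i)+\sigma\zeta(x).
\end{equation}
Here $\zeta$ is standard Gaussian white noise,
$\mathcal R\cdot f=f\circ\mathcal R^{-1}$, and the $\mathcal R_i$ are Haar
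distributed on $\SO(n)$, independently of each other and of $\zeta$. The
positions $x_i$ are unknown and more than $4$ apart. The unit balls about them
lie in $\mathcal D$, and $|\mathcal D|\le cN$ for a fixed $c$. Given $N$ and
$\sigma\ge1$, the goal is to estimate the $\Eg(n)$-orbit of $f$.
\end{problem}

\begin{definition}[Autocorrelation and bispectrum]
The third-order autocorrelation of a signal $f$ is the integrable function
\[
A^{(3)}_f(s,t)=\int_{\SO(n)}\int_{\R^n}(\mathcal R\cdot f)(x)\,
(\mathcal R\cdot f)(x+s)\,(\mathcal R\cdot f)(x+t)\,dx\,d\mathcal R .
\]
Its Fourier transform is the averaged bispectrum
\begin{equation}\label{eq:B}
B_f(\xi,p)=\int_{\Og(n)}F(Q\xi)\,F(Qp)\,\overline{F(Q(\xi+p))}\,dQ .
\end{equation}
\end{definition}

The averages over $\SO(n)$ and $\Og(n)$ agree because $\xi$ and $p$ lie in a
hyperplane. In particular, $B_f$ is real, and it is unchanged when $f$ is moved by
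an isometry.

\subsection{Assumptions on the signal}

\begin{assum}[Centering]\label{as:center}
$\int f\,dx\ne0$ and $\int xf\,dx=0$.
\end{assum}

Every signal with nonzero mean can be centered by a translation. Let $\U$ be the
real Banach space of $C^1$ functions $u:\Sph\to\mathbb C$ with
$u(-\omega)=\overline{u(\omega)}$. For $k>1$, define the \emph{frequency window}
\[
W_kf(t,\omega)=F\big((k+t)\omega\big),\qquad (t,\omega)\in[-1,1]\times\Sph .
\]

\begin{assum}[Richness]\label{as:rich}
For all $u_0,u_1\in\U$ there are $k_j\to\infty$ and $a_j>0$ such that
\[
a_j^{-1}W_{k_j}f\longrightarrow u_0(\omega)+t\,u_1(\omega)
\qquad\text{in } C^1([-1,1]\times\Sph).
\]
\end{assum}

In words, every angular pattern recurs, up to scale, in the tail of the Fourier
transform. The factors $a_j$ may decay arbitrarily fast, so the assumption is
compatible with $f\in C^\infty$.

\subsection{Prior work}

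\paragraph{Translations or rotations alone.}
Without rotations, the triple correlation determines every compactly supported
signal up to translation~\cite{YI}. Little et al.~\cite{Little} give recovery
rates in the corresponding functional MTD model. Without translations, three
moments determine generic band-limited signals, both before
projection~\cite{BEKK} and, under a condition on the shells, after
it~\cite{PMM}.

\paragraph{Rigid motions.}
Third-order methods for planar MTD with rotations are developed
in~\cite{BLMRS}. In three dimensions, Bendory et al.~\cite{BBLLS} gave numerical
evidence that the third-order autocorrelation determines a band-limited volume.
They also found the problem ill-conditioned and suggested that order four might be
necessary in practice. The closest rigorous result is the reduction
of~\cite{BBE}, which uses order five. It requires a nonzero antipodal correlation
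on the boundary sphere, and its extension to projections assumes constant boundary
values. Distance distributions are known to determine generic members of some
finite-parameter families, such as point configurations~\cite{BK} and Gaussian
mixtures~\cite{BKW}. We know of no published third-order uniqueness theorem in
$\R^3$ that allows arbitrary competitors.

\paragraph{Borrowed ideas.}
Reading the bispectrum of thin triangles as a position-dependent power spectrum is
familiar in cosmology~\cite{Chiang}. Richness is a universality property in the
spirit of Birkhoff's entire functions~\cite{Birkhoff}. We also use Kadison's
inequality~\cite{Kadison} and the real form of Wigner's symmetry theorem, and we
include their short proofs in the cases needed. The frequency marching in
Appendix~\ref{app:band} follows~\cite{Bandeira,BEKK}. The lower bound follows the
standard arguments of~\cite{BNR,Bandeira,Note}.

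\section{Recovery from the third-order autocorrelation}\label{sec:unique}

\subsection{The uniqueness theorem}

\begin{thm}[Uniqueness among all signals]\label{thm:main}
Let $n\ge3$, and let $f$ be a signal satisfying Assumptions~\ref{as:center}
and~\ref{as:rich}. If $g$ is any signal with $A^{(3)}_g=A^{(3)}_f$, then there
are $Q\in\Og(n)$ and $b\in\R^n$ such that $g(x)=f(Qx+b)$ almost everywhere.
\end{thm}

The proof is given in Appendix~\ref{app:main}. It starts from two radial
functions,
\[
P_f(k)=\int_\Sph|F(k\omega)|^2d\omega,\qquad
D_f(k)=\int_\Sph|\nabla F(k\omega)|^2d\omega .
\]
The first is the averaged power spectrum. The second depends on the choice of
origin, but it becomes an invariant when the origin is the centroid.

\begin{lem}[Two radial invariants]\label{lem:inv}
If $f$ satisfies Assumption~\ref{as:center}, then $B_f$ determines $\int f$,
$P_f$ and $D_f$.
\end{lem}

\subsection{Generic signals are rich}

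Let $X$ be the Fr\'echet space of real $C^\infty$ functions that are supported in
$\mathcal B$ and satisfy $\int xf=0$. To define the random model, fix a real
radial $\chi\in C_c^\infty$, supported in the open unit ball and equal to $1$ near
the origin. For an integer $j\ge1$ and $u\in\U$, put
\[
\Psi_j[u](x)=(2\pi)^{-n}\chi(x)\int_{|\eta|=j}e^{i\eta\cdot x}\,u(\eta/j)\,dS(\eta),
\]
where $dS$ is surface area. This function is real and smooth. Write $x_0=1$, and
fix real $\varphi_0,\dots,\varphi_n\in C^\infty$, supported in $\mathcal B$, with
$\int x_a\varphi_b=\delta_{ab}$. The map
$\mathcal Ch=h-\sum_{a=0}^n(\int x_ah)\varphi_a$ removes the mass and the first
moments of $h$.

\begin{thm}[Genericity]\label{thm:generic}
\leavevmode
\begin{enumerate}
\item[(a)] The signals satisfying Assumptions~\ref{as:center} and~\ref{as:rich}
contain a dense $G_\delta$ subset of $X$.
\item[(b)] Let $f_0\in X$ have nonzero mean, let $r\ge0$ be an integer, and let
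$s>n+r$. Let $U_1,U_2,\dots$ be i.i.d.\ random elements of $\U$ whose law has full
support, with $\E\|U_1\|_{C^1}<\infty$. Then, almost surely,
\begin{equation}\label{eq:random}
f=f_0+\mathcal C\sum_{j\ge1}j^{-s}\,\Psi_j[U_j]
\end{equation}
is of class $C^r$ and satisfies Assumptions~\ref{as:center} and~\ref{as:rich}.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:generic}. An example in (b) is
$U_1=\sum_{\ell,\mu}c_\ell\gamma_{\ell\mu}i^\ell Y_{\ell\mu}$. Here the
$Y_{\ell\mu}$ are real orthonormal harmonics, the $\gamma_{\ell\mu}$ are
independent standard Gaussians, and $c_\ell>0$ decays faster than every power. The
sum in~\eqref{eq:random} is then a windowed Fourier--Bessel series with
independent Gaussian coefficients. Scaling the $U_j$ makes the perturbation as
small as we wish.

\subsection{Band-limited volumes}

A signal with an angular band limit is never rich. For such signals we give a
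separate statement, with competitors in the same model. Let $n=3$, and let $V$
consist of the volumes whose Fourier transforms, on an interval $0<k<K$, have the
form
\begin{equation}\label{eq:band}
F(k\omega)=\sum_{\ell=0}^L\sum_{s=1}^{S_\ell}\phi_{\ell s}(k)\,i^\ell y_{\ell s}(\omega),
\qquad y_{\ell s}\in H_\ell .
\end{equation}
The real functions $\phi_{\ell s}$ are fixed, and the $y_{\ell s}$ are the
parameters of the volume.

\begin{thm}[Band-limited models]\label{thm:band}
Suppose that the $\phi_{\ell s}$ are real analytic and linearly independent over
the rational functions of $k$. Suppose also that $S_0\ge1$ and that $S_\ell\ge3$
for $1\le\ell<L$. Then every $f\in V$ outside a proper algebraic subset is
determined by $B_f$, within $V$, up to $\Og(3)$.
\end{thm}

The proof is in Appendix~\ref{app:band}. A spherical Bessel function
$j_\ell(\rho k)$ is a combination of $e^{\pm i\rho k}$ with nonzero rational
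coefficients, and distinct exponentials are independent over the rational
functions. The independence hypothesis therefore holds in two examples.
\begin{itemize}
\item The spherical Bessel model of Kam's method~\cite{BKKMS}, in which
$\phi_{\ell s}(k)=j_\ell(z_{\ell s}k)$ and $z_{\ell s}$ is the $s$-th positive
zero of $j_\ell$. Spherical Bessel functions of different orders have no common
positive zero~\cite[\S15.28]{Watson}.
\item The compactly supported basis
$(\rho_{\ell s}^2-|x|^2)_+|x|^\ell Y_{\ell\mu}(x/|x|)$ with distinct radii
$0<\rho_{\ell s}\le1$. Here $\phi_{\ell s}(k)$ is a multiple of
$k^{-2}j_{\ell+2}(\rho_{\ell s}k)$.
\end{itemize}

\section{Sample complexity of multi-target detection}\label{sec:sample}

We measure the error by
$\dist(g,f)=\inf_{\gamma\in\Eg(n)}\|g-\gamma\cdot f\|_{L^2}$. An estimator is
\emph{consistent at $f$} if $\dist(\hat f,f)\to0$ in probability. As
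in~\cite{BBE}, the signal ranges over a compact set. We write
$f^\flat=f-2\Pi_2f$, where $\Pi_2$ acts on each sphere about the origin.

\begin{thm}[The exponent is six]\label{thm:sample}
Consider Problem~\ref{prob:mtd} with any $2\le m\le n$.
\begin{enumerate}
\item[(a)] For every compact $\Theta\subset L^2(\mathcal B)$ there is an estimator
with the following property. If $A^{(3)}_f$ determines $f\in\Theta$ within
$\Theta$ up to isometry, and $N=\omega(\sigma^6)$, then
$\E\dist(\hat f,f)^2\to0$ uniformly in the positions. This applies to every
$f\in\Theta$ satisfying Assumptions~\ref{as:center} and~\ref{as:rich}. When
$m=n$, the rotations may be arbitrary.
\item[(b)] If $f\in L^2(\mathcal B)$ satisfies Assumptions~\ref{as:center}
and~\ref{as:rich}, then so does $f^\flat$, and $\dist(f^\flat,f)>0$. If
$N=O(\sigma^6)$ as $\sigma\to\infty$, no estimator is consistent at both $f$ and
$f^\flat$, even when the positions are known.
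\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:sample}. Projection does not change the
exponent because every triangle lies in a plane. Part (a) also applies to generic
signals in the compactly supported spaces of Theorem~\ref{thm:band}.

\section{Applications and outlook}\label{sec:outlook}

\subsection{Cryo-ET and cryo-EM}

Take $n=3$ in Theorem~\ref{thm:sample}, with $m=3$ or $m=2$.

\begin{corollary}
Consider the well-separated models~\eqref{eq:model} of cryo-ET and of cryo-EM
without particle picking, with uniform rotations. For the volumes of
Theorem~\ref{thm:generic}, recovery up to isometry has sample complexity
$\omega(\sigma^6)$ in the sense of Theorem~\ref{thm:sample}. The exponent is the
same whether or not the particle positions are known.
\end{corollary}

For these volumes, the lower exponent in~\cite{BBE} is thus the correct one,
apart from handedness. Handedness cannot be identified in cryo-EM. In cryo-ET it
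is one further bit, which the third-order autocorrelation does not contain.

\subsection{Open questions and future work}

\paragraph{Stability.}
The frequencies $k_j$ in Assumption~\ref{as:rich} may be extremely large, and we
prove no rate of stability. Our theorems are therefore compatible with the
ill-conditioning reported in~\cite{BBLLS}. They do not show that order three is
the best choice at a given finite noise level.

\paragraph{Other random models.}
In~\eqref{eq:random}, the angular complexity of the signal does not grow with the
radial frequency. We make no claim for windowed stationary isotropic fields, where
it does. Whether order three determines such fields remains open.

\paragraph{Heterogeneity.}
Lemma~\ref{lem:inv} uses the fact that all copies have the same mass and the same
value of $\int|x|^2f$. A mixture of different molecules would require a
replacement for this lemma.

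\appendix

\section{Uniqueness}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:inv}}

Put $M=F(0)=\int f$ and $\beta(\xi)=P_f(|\xi|)=\int|F(Q\xi)|^2dQ$. Then
$B_f(0,0)=M^3$ and $B_f(\xi,0)=M\beta(\xi)$. Since $M$ is real and nonzero, this
determines $M$ and $P_f$. The Laplacian commutes with $\Og(n)$, and
$\nabla F(0)=0$ by centering. With
$I(\xi)=\Re\int F(Q\xi)\overline{(\Delta F)(Q\xi)}\,dQ$, we obtain
\[
\Delta_pB_f(\xi,p)\big|_{p=0}=\Delta F(0)\,\beta(\xi)+M\,I(\xi),\qquad
\Delta\beta(\xi)=2I(\xi)+2D_f(|\xi|).
\]
At $\xi=0$, the second identity reads $\Delta\beta(0)=2M\Delta F(0)$, which
determines $\Delta F(0)$. The first identity then determines $I$, and the second
determines $D_f$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We have $B_g=B_f$, so $\int g=\int f\ne0$. Translate $g$ so that it is centered.
By Lemma~\ref{lem:inv},
\begin{equation}\label{eq:PD}
P_g=P_f=:P,\qquad D_g=D_f=:D .
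\end{equation}
Fix a unit vector $e$. Call $u\in\U$ \emph{admissible} if it is real, hence even,
and $\|u\|=1$. We will use the following fact: if $y$ is real, even and
continuous, and $\langle u^2,y\rangle\ge0$ for all admissible $u$, then $y\ge0$.
To see this, concentrate $u$ near a pair of points $\pm\omega$.

\paragraph{Step 1: Thin triangles.}
Let $u$ be admissible, and take $k_j,a_j$ from Assumption~\ref{as:rich} with
$(u_0,u_1)=(u,0)$. At the point $(k+t)\omega$ we have
\[
|\nabla F|^2=|\partial_tW_kf|^2+(k+t)^{-2}|\nabla_\omega W_kf|^2 .
\]
Hence
\begin{equation}\label{eq:flat}
a_j^{-2}P(k_j)\to1,\qquad a_j^{-2}\sup_{|t|\le1}D(k_j+t)\to0 .
\end{equation}
Let $h$ be either $f$ or $g$, with transform $H$. Let $|p|\le1$ and $\xi=k_je$.
Integrating $\nabla H$ along a segment and using Minkowski's inequality gives
\[
\Big(\int|H(Q(\xi+p))-H(Q\xi)|^2dQ\Big)^{1/2}
\le\int_0^1D(|\xi+\tau p|)^{1/2}d\tau=o(a_j).
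\]
This holds for $g$ as well as for $f$ because of~\eqref{eq:PD}. Since $H$ is
bounded, the Cauchy--Schwarz inequality in~\eqref{eq:B} gives
\begin{equation}\label{eq:thin}
B_h(k_je,p)=\int|H(k_jQe)|^2H(Qp)\,dQ+o(a_j^2).
\end{equation}

Write $p=q\theta$ with $\theta\in\Sph$ and $0<q\le1$. Let $C_\ell$ be the
Gegenbauer polynomial of $\Sph$, normalized by $C_\ell(1)=1$, so that
$|C_\ell|\le1$ on $[-1,1]$. By the Funk--Hecke formula, the integral
in~\eqref{eq:thin} equals
\[
\sum_{\ell\ge0}C_\ell(e\cdot\theta)\,\big\langle|H_{k_j}|^2,\Pi_\ell H_q\big\rangle .
\]
Here $\sum_\ell\|\Pi_\ell H_q\|_\infty<\infty$, because $H_q$ is smooth.

We know that $a_j^{-2}|F_{k_j}|^2\to u^2$ uniformly. By~\eqref{eq:flat}, along a
subsequence, $a_j^{-2}|G_{k_j}|^2d\omega$ converges weakly to a probability
measure $\nu_u$. Divide the identity $B_f=B_g$ by $a_j^2$, let $j\to\infty$, and
compare coefficients of the $C_\ell$. This gives
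\begin{equation}\label{eq:key}
\langle u^2,\Pi_\ell F_q\rangle=\int\Pi_\ell G_q\,d\nu_u\qquad(\ell\ge0).
\end{equation}
Both sides are entire in $q$, so~\eqref{eq:key} holds for all $q>0$.

\paragraph{Step 2: A positive operator.}
Fix an even $\ell$. The functions $\Pi_\ell F_q$ and $\Pi_\ell G_q$ are real. By
richness, every element of $H_\ell$ is a limit of multiples of the
$\Pi_\ell F_q$, so these functions span $H_\ell$. The functions $\Pi_\ell(u^2)$,
with $u$ admissible, also span $H_\ell$, by the fact noted above.

Choose admissible $u^{(1)},u^{(2)},\dots$ for which the
$\Pi_\ell\big((u^{(a)})^2\big)$ form a basis of $H_\ell$. Define a linear map
$T_\ell:H_\ell\to H_\ell$ by
$\langle(u^{(a)})^2,T_\ell y\rangle=\int y\,d\nu_{u^{(a)}}$ for all $a$.
By~\eqref{eq:key},
\begin{equation}\label{eq:T}
\Pi_\ell F_q=T_\ell\,\Pi_\ell G_q\qquad(q>0).
\end{equation}
Thus $T_\ell$ is onto, hence invertible, and the $\Pi_\ell G_q$ span $H_\ell$.

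Let $\mathcal E$ be the algebraic direct sum of the $H_\ell$ with $\ell$ even.
This is the algebra of even polynomial functions on $\Sph$. Put
$T=\bigoplus T_\ell$. Substituting~\eqref{eq:T} into~\eqref{eq:key}, we find that
\[
\langle u^2,Ty\rangle=\int y\,d\nu_u
\qquad\text{for all $y\in\mathcal E$ and all admissible $u$.}
\]
Consequently $T1=1$, and $y\ge0$ implies $Ty\ge0$. Since $T$ preserves each
degree, also $\int Ty\,d\omega=\int y\,d\omega$.

\paragraph{Step 3: The operator is an isometry.}
Evaluate the inequality $T\big((y-c)^2\big)\ge0$ at $\omega$, with the constant
$c=Ty(\omega)$. This gives Kadison's inequality
\begin{equation}\label{eq:kadison}
(Ty)^2\le T(y^2).
\end{equation}
Integrating it shows that $\|Ty\|\le\|y\|$.

For the reverse inequality, let $u\in H_\ell$ be a unit vector, with $\ell$ even,
and take $k_j,a_j$ as in Step~1. By~\eqref{eq:T},
\[
a_j^{-1}\Pi_\ell G_{k_j}=T_\ell^{-1}\big(a_j^{-1}\Pi_\ell F_{k_j}\big)
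\longrightarrow T_\ell^{-1}u .
\]
The left side has norm at most $a_j^{-1}P(k_j)^{1/2}$, which tends to $1$. Hence
$\|T_\ell^{-1}u\|\le1$, and $T_\ell$ is orthogonal. It follows that
$\|Ty\|=\|y\|$ on $\mathcal E$. The two sides of~\eqref{eq:kadison} therefore have
the same integral, so they are equal. By polarization,
\begin{equation}\label{eq:mult}
T(yy')=(Ty)(Ty')\qquad(y,y'\in\mathcal E).
\end{equation}

\paragraph{Step 4: The even part.}
Fix $\omega\in\Sph$. The symmetric matrix with entries $T(x_ax_b)(\omega)$ has
trace one. By~\eqref{eq:mult}, all its $2\times2$ minors vanish. It therefore
equals $\tau(\omega)\tau(\omega)^\top$ for a unit vector $\tau(\omega)$. The
products $x_ax_b$ generate $\mathcal E$, so $Ty(\omega)=y(\tau(\omega))$ for all
$y\in\mathcal E$.

The map $T_2$ takes orthonormal bases of $H_2$ to orthonormal bases. The addition
theorem then gives $C_2(\tau(\omega)\cdot\tau(\omega'))=C_2(\omega\cdot\omega')$,
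that is,
\begin{equation}\label{eq:wigner}
|\tau(\omega)\cdot\tau(\omega')|=|\omega\cdot\omega'| .
\end{equation}
In particular, the images $\tau(e_a)$ of the coordinate vectors are orthonormal.
Put $w_*=n^{-1/2}(1,\dots,1)$. By~\eqref{eq:wigner}, we can choose $Q\in\Og(n)$
with $Qe_a=\pm\tau(e_a)$ and $Qw_*=\tau(w_*)$.

Suppose that $\omega$ has positive coordinates. By~\eqref{eq:wigner}, the
coordinates of $Q^{-1}\tau(\omega)$ are $\pm\omega_a$, and their sum has modulus
$\sum_a\omega_a$. All the signs therefore agree, and $\tau(\omega)=\pm Q\omega$.
So $Ty=y\circ Q$ on an open subset of $\Sph$. Both sides are polynomials, so they
agree everywhere.

By~\eqref{eq:T}, $\Re F(\xi)=\Re G(Q\xi)$. Replace $g$ by $g\circ Q$.
Using~\eqref{eq:PD}, we now have
\begin{equation}\label{eq:even}
\Re G=\Re F,\qquad \|\Im G_k\|=\|\Im F_k\|\quad(k>0).
\end{equation}

\paragraph{Step 5: The odd part.}
Fix $0<q\le1$ and an admissible $v$. The function $w=v\,\Im F_q$ is real and odd,
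so $iw\in\U$. Apply richness with $u_0=v$ and $u_1=(iw-v)/q$. This gives new
sequences $k_j,a_j$ such that
\[
a_j^{-1}F_{k_j}\to v,\qquad a_j^{-1}F_{k_j+q}\to iw .
\]
By~\eqref{eq:even}, the following hold in $L^2(\Sph)$:
\[
a_j^{-1}G_{k_j}\to v,\qquad a_j^{-1}G_{k_j+q}=iw_j+o(1),
\]
where $w_j$ is real and $\|w_j\|\to\|w\|$.

On collinear triangles, $B_h(ke,qe)=\int H_kH_q\overline{H_{k+q}}\,d\omega$. Take
real parts in the identity $B_f(k_je,qe)=B_g(k_je,qe)$ and divide by $a_j^2$. We
obtain
\[
\|w\|^2=\int vw\,\Im F_q\,d\omega=\lim_j\int vw_j\,\Im G_q\,d\omega
\le\|w\|\,\|v\,\Im G_q\| .
\]
Thus $\|v\,\Im F_q\|\le\|v\,\Im G_q\|$ for every admissible $v$. It follows that
$(\Im F_q)^2\le(\Im G_q)^2$ pointwise. By~\eqref{eq:even}, the two sides have the
same integral, so they are equal.

We have shown that $(\Im G-\Im F)(\Im G+\Im F)$ vanishes on the unit ball. Both
factors are real analytic on $\R^n$, so one of them vanishes identically. Hence
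$G=F$ or $G=\overline F$. This means that $g(x)=f(x)$ or $g(x)=f(-x)$. \qed

\section{Genericity}\label{app:generic}

Norms of windows are taken in $C^1([-1,1]\times\Sph)$. For $h\in C_c^\infty$, the
norm $\|W_kh\|$ decays faster than every power of $k$. Put
\[
\kappa(t)=\frac1{2\pi}\int_\R\chi(x_1,0,\dots,0)\,e^{-itx_1}dx_1 .
\]

\begin{lem}\label{lem:packet}
Let $u,u_0,u_1\in\U$.
\begin{enumerate}
\item[(i)] For every $b>0$ there is a constant $c_b$ such that
$\|W_k\Psi_j[u]\|\le c_b\|u\|_{C^1}(1+|k-j|)^{-b}$ for all $k>1$ and $j\ge1$.
\item[(ii)] For fixed $d\in\mathbb Z$, we have
$W_k\Psi_{k+d}[u]\to\kappa(t-d)\,u(\omega)$ as $k\to\infty$ through the integers.
\item[(iii)] $\sum_{|d|\le J}\kappa(t-d)(u_0+d\,u_1)\to u_0+tu_1$ as
$J\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
The Fourier transform of $\Psi_j[u]$ at $\xi$ is
\begin{equation}\label{eq:packet}
(2\pi)^{-n}\int_{|\eta|=j}\hat\chi(\xi-\eta)\,u(\eta/j)\,dS(\eta).
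\end{equation}
Since $\chi$ is radial, this expression commutes with rotations. Angular
derivatives therefore fall on $u$, while the radial derivative falls on the
Schwartz function $\hat\chi$.

A sphere meets any ball of radius $\rho$ in area at most a constant times
$\rho^{n-1}$. Also, $|\xi-\eta|\ge|k-j|-1$ in the window. These two facts and the
decay of $\hat\chi$ prove (i). They also show that the region $|\xi-\eta|>\rho$
contributes uniformly little to~\eqref{eq:packet} when $\rho$ is large.

In the remaining region, let $\xi=(k+t)\omega$ and $j=k+d\to\infty$. The sphere
converges to its tangent plane at $j\omega$, and $\eta/j\to\omega$, uniformly in
$(t,\omega)$. The limit of~\eqref{eq:packet} is therefore
\[
u(\omega)\,(2\pi)^{-n}\int_{\R^{n-1}}\hat\chi(t-d,\eta')\,d\eta'
=\kappa(t-d)\,u(\omega).
\]
The same argument applies to the first derivatives, which proves (ii).

Finally, $\chi$ equals $1$ near the origin and vanishes outside $\mathcal B$.
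Poisson summation gives $\sum_d\kappa(t-d)=1$ and $\sum_d(t-d)\kappa(t-d)=0$.
Since $\kappa$ is a Schwartz function, both series converge in $C^1[-1,1]$. This
proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
The space $\U$ is separable. It is thus enough to treat one target
$u_*=u_0+tu_1$ and one $\varepsilon>0$ at a time, and then to take a countable
intersection. For all large $J$, the sum in Lemma~\ref{lem:packet}(iii) is within
$\varepsilon$ of $u_*$.

(a) Fix $K$. Consider the set of $f\in X$ for which
$\|a^{-1}W_kf-u_*\|<2\varepsilon$ for some $k>K$ and some $a>0$. This set is
open. To see that it is dense, take $f\in X$ and, for large integers $k$, put
\[
b_k=\|W_kf\|^{1/2}+e^{-k},\qquad
h_k=b_k\,\mathcal C\sum_{|d|\le J}\Psi_{k+d}[u_0+d\,u_1].
\]
The numbers $b_k$ decay faster than every power. On the other hand,
\begin{equation}\label{eq:Cr}
\|\Psi_j[u]\|_{C^r}=O\big(j^{n-1+r}\|u\|_\infty\big)\qquad\text{for each }r.
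\end{equation}
Hence $h_k\to0$ in $X$.

We have $b_k^{-1}W_kf\to0$. The correction made by $\mathcal C$ contributes
$o(1)$ to $b_k^{-1}W_kh_k$, because its coefficients grow at most polynomially and
the $\varphi_a$ are smooth. By Lemma~\ref{lem:packet}(ii),
$b_k^{-1}W_k(f+h_k)$ is within $2\varepsilon$ of $u_*$ for large $k$. This proves
density. The set where $\int f\ne0$ is also open and dense, so Baire's theorem
gives (a).

(b) By~\eqref{eq:Cr} and $s>n+r$, the series~\eqref{eq:random} almost surely
converges in $C^r$. The signal $f$ has the same mass and first moments as $f_0$,
so it is centered. The smooth terms are negligible at high frequency, so almost
surely
\[
k^sW_kf=Z_k+o(1),\qquad Z_k=\sum_{j\ge1}(k/j)^s\,W_k\Psi_j[U_j].
\]
We split $Z_k$ into two independent parts.

First consider the terms with $|j-k|>J$. We have $k/j\le1+|k-j|$. By
Lemma~\ref{lem:packet}(i) with $b=s+2$, the sum of these terms has expected norm
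$O(1/J)$, uniformly in $k$. Fix $J$ so large that this sum has norm at most
$\varepsilon$ with probability at least $1/2$.

Next consider the event that $\|U_{k+d}-(u_0+d\,u_1)\|_{C^1}<\delta$ for all
$|d|\le J$. By full support, its probability $\pi_0$ is positive, and it does not
depend on $k>J$. Take $\delta$ small and $k$ large. On this event, by
Lemma~\ref{lem:packet}(i) and (ii), the sum of the terms with $|j-k|\le J$ is
within $2\varepsilon$ of $u_*$.

Therefore $\mathbb P(\|Z_k-u_*\|\le3\varepsilon)\ge\pi_0/2$ for all large $k$. By
Fatou's lemma, the event $\liminf_k\|Z_k-u_*\|\le3\varepsilon$ has positive
probability. Changing finitely many $U_j$ changes $Z_k$ by $o(1)$, so this is a
tail event. By Kolmogorov's zero--one law, it has probability one.
\end{proof}

\section{Band-limited models}\label{app:band}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Let $k_1\omega_1+k_2\omega_2+k_3\omega_3=0$ be a triangle, with the $\omega_a$
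unit vectors. For spherical harmonics $y,y',y''$, put
\[
\Phi(y,y',y'')=\int_{\Og(3)}y(Q\omega_1)\,y'(Q\omega_2)\,y''(Q\omega_3)\,dQ .
\]
This is an $\Og(3)$-invariant polynomial in the $\omega_a$, and hence a polynomial
in their inner products. By the law of cosines, it is a rational function of
$(k_1,k_2,k_3)$. Substituting~\eqref{eq:band} into~\eqref{eq:B} gives
\[
B_f=\sum i^{\ell_1+\ell_2+\ell_3}\,
\phi_{\ell_1s_1}(k_1)\phi_{\ell_2s_2}(k_2)\phi_{\ell_3s_3}(k_3)\,
\Phi(y_{\ell_1s_1},y_{\ell_2s_2},y_{\ell_3s_3}).
\]

By hypothesis, the analytic functions $k^a\phi_{\ell s}(k)$, $a=0,1,\dots$, are
linearly independent on every subinterval of $(0,K)$. Their products in three
separate variables are then independent on every box, and the set of triangles
contains a box. After clearing denominators, we conclude that $B_f$ determines
each rational coefficient $\Phi$. Evaluate these coefficients at $k_3=k_1+k_2$,
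where $\omega_1=\omega_2=-\omega_3$. We recover all the numbers
\begin{equation}\label{eq:gaunt}
\int y_{\ell_1s_1}\,y_{\ell_2s_2}\,y_{\ell_3s_3}\,d\omega .
\end{equation}

Assume that the constant $y_{01}$ is nonzero. Then~\eqref{eq:gaunt} determines
$y_{01}$, all the other $y_{0s}$, and the Gram matrix of the $y_{1s}$. An element
of $\Og(3)$ therefore aligns the components of degree one of any competitor with
those of $f$.

Let $2\le\ell\le L$, and suppose that all lower degrees are known.
Then~\eqref{eq:gaunt} determines each $y_{\ell s}$, provided that the functions
$\Pi_\ell(y_{js_1}y_{\ell-j,s_2})$, $1\le j<\ell$, span $H_\ell$. This is a
Zariski-open condition on $f$, so one complex example shows that it holds
generically.

Restriction to the cone $x\cdot x=0$ identifies $H_j\otimes\mathbb C$ with the
binary forms of degree $2j$ in $(z_1,z_2)$. Under this identification,
$\Pi_\ell(y_{js_1}y_{\ell-j,s_2})$ becomes the product of the two forms. In each
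degree $j$, take the three forms $z_1^{2j}$, $z_1^jz_2^j$ and $z_2^{2j}$. Their
products include $z_1^{2\ell}$, $z_2^{2\ell}$, $z_1^\ell z_2^\ell$, and
$z_1^{\ell\pm j}z_2^{\ell\mp j}$ for $1\le j<\ell$. These are all $2\ell+1$
monomials of degree $2\ell$.
\end{proof}

\section{Statistical analysis}\label{app:sample}

\subsection{Proof of Theorem~\ref{thm:sample}(a)}

\paragraph{The features.}
Let $\Gamma=\{(s,t)\in\R^m\times\R^m:|s|,|t|,|s-t|\le2\}$. Let $w_1,w_2,\dots$
list the monomials in $|s|^2$, $|t|^2$ and $s\cdot t$, set to zero outside
$\Gamma$ and scaled so that $|w_a|\le1$. For $h$ supported in a unit ball of
$\R^m$ and for $g\in\Theta$, put
\[
\Lambda_a(h)=\iiint w_a(s,t)\,h(x)h(x+s)h(x+t)\,dx\,ds\,dt,\qquad
\alpha_a(g)=\E_{\mathcal R}\,\Lambda_a\big(\Proj_m(\mathcal R\cdot g)\big).
\]
We have $|\Lambda_a(h)|\le\|h\|_{L^1}^3$, and the corresponding bound holds for
the associated trilinear form. So $\alpha=(\alpha_a)_a$ is continuous on $\Theta$
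for the norm $\|\alpha\|_*^2=\sum_a2^{-a}\alpha_a^2$.

The mean triple correlation of $\Proj_m(\mathcal R\cdot g)$ is supported in
$\Gamma$. By the Fourier slice theorem, its transform is the restriction of $B_g$
to $\R^m\times\R^m$. It is thus $\Og(m)$-invariant, and by the Stone--Weierstrass
theorem $\alpha(g)$ determines it. Every pair of vectors can be rotated into
$\R^m$, so $\alpha(g)$ determines $B_g$.

\paragraph{Estimating the features.}
Let $y_0$ be the noiseless part of~\eqref{eq:model}. Let $K$ be the
symmetrization of $w_a(x'-x,x''-x)$ on $\mathcal D^3$. The supports of different
copies are more than $2$ apart, so
\[
\langle K,y_0^{\otimes3}\rangle
=\sum_{i=1}^N\Lambda_a\big(\Proj_m(\mathcal R_i\cdot f)\big).
\]
Let $Y_a$ be the cubic Hermite (Wick) polynomial in $y$ with kernel $K$ and noise
variance $\sigma^2$. This statistic depends only on $y$ and $\sigma$. By the
binomial formula for Hermite polynomials,
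\[
Y_a=\langle K,y_0^{\otimes3}\rangle+\sum_{j=1}^3\binom3j\sigma^jI_j(K_j).
\]
Here $K_j$ is $K$ integrated against $y_0$ in $3-j$ variables. The multiple
Wiener integrals $I_j$ of $\zeta$ are centered and mutually orthogonal, with
$\E I_j(K_j)^2=j!\,\|K_j\|_{L^2}^2$ given the rotations; see~\cite{Janson}.

By separation, the integral of $|y_0|$ over any ball of radius $2$ is bounded by a
constant. So $K_j$ is uniformly bounded, and it is supported on tuples of diameter
at most $2$. Hence $\|K_j\|_{L^2}^2=O(|\mathcal D|)=O(N)$. The independent
rotations contribute a further variance $O(N)$. These bounds are uniform in $a$
and in the positions. With $\hat\alpha_a=Y_a/N$, we get
\begin{equation}\label{eq:var}
\E\|\hat\alpha-\alpha(f)\|_*^2=O(\sigma^6/N).
\end{equation}
If $m=n$, then $\Lambda_a(\mathcal R\cdot f)$ does not depend on $\mathcal R$,
and~\eqref{eq:var} holds for arbitrary rotations.

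\paragraph{The estimator.}
Let $\hat f$ be a measurable minimizer of $\|\alpha(g)-\hat\alpha\|_*$ over
$g\in\Theta$. Then
$\|\alpha(\hat f)-\alpha(f)\|_*\le2\|\hat\alpha-\alpha(f)\|_*$. For each
$\varepsilon>0$, uniqueness and compactness give
\[
\inf\big\{\|\alpha(g)-\alpha(f)\|_*:\ g\in\Theta,\ \dist(g,f)\ge\varepsilon\big\}>0 .
\]
By~\eqref{eq:var}, $\mathbb P(\dist(\hat f,f)\ge\varepsilon)=O(\sigma^6/N)$, with
a constant that depends on $f$, $\Theta$ and $\varepsilon$. The error is bounded
on $\Theta$, so it also tends to zero in mean square. Under
Assumptions~\ref{as:center} and~\ref{as:rich}, Theorem~\ref{thm:main} supplies the
required uniqueness. \qed

\subsection{Proof of Theorem~\ref{thm:sample}(b)}

\paragraph{The second signal.}
The operator $S=\mathrm{Id}-2\Pi_2$ commutes with the Fourier transform, and it
preserves the mass and the first moments. It is a bounded involution of $\U$ and
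of the space of windows. Hence $f^\flat=Sf$ is centered and rich.

Suppose that $f^\flat$ were an isometric image of $f$. The isometry would fix the
common centroid, so $f^\flat=f\circ Q$ for some $Q\in\Og(n)$. By richness,
$Su=u\circ Q$ for all $u\in\U$. Degree one forces $Q=\mathrm{Id}$, which
contradicts degree two. The $\Eg(n)$-orbit of $f$ is closed in $L^2$, so
$\dist(f^\flat,f)>0$.

\paragraph{The testing bound.}
By Schur orthogonality, $\mathcal R\cdot f$ and $\mathcal R\cdot f^\flat$ have the
same mean and covariance, and so do their projections. Let $h$ and $h'$ be these
two random projections with the common mean subtracted. Their $L^2$ norms are
bounded by a constant $b$.

Reveal the positions. The data then reduce to $N$ independent copies of
$h+\sigma\zeta$ or of $h'+\sigma\zeta$. Let $L$ and $L'$ be the likelihood ratios
of one such copy with respect to pure noise. Since $\E h=0$, Jensen's inequality
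gives $L\ge e^{-b^2/(2\sigma^2)}$. Under pure noise, the likelihood ratios of two
fixed shifts $h_1,h_2$ have inner product $e^{\langle h_1,h_2\rangle/\sigma^2}$.
Expanding this exponential gives
\[
\E_0(L-L')^2=\sum_{j\ge0}
\frac{\|\E h^{\otimes j}-\E h'^{\otimes j}\|^2}{j!\,\sigma^{2j}}
\le4\sum_{j\ge3}\frac{b^{2j}}{j!\,\sigma^{2j}} .
\]
The $\chi^2$-divergence for one copy is $\E_0[(L'-L)^2/L]$, which is therefore
$O(\sigma^{-6})$. For $N$ copies it is at most $\exp(O(N\sigma^{-6}))-1$, and this
is bounded when $N=O(\sigma^6)$.

By the Cauchy--Schwarz inequality, events whose probability tends to zero under
$f$ then also have probability tending to zero under $f^\flat$. Apply this to the
event $\dist(\hat f,f)\ge\frac12\dist(f^\flat,f)$. It shows that an estimator that
is consistent at $f$ is not consistent at $f^\flat$. \qed

\end{document}
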